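# Chaos in non-local replicator-mutator filters and a logarithmic horizon for their approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathiraja and Wacker proposed a replicator-mutator equation with non-local fitness as a generalisation of the Kushner-Stratonovich filter, and studied its approximation by piecewise linear observations on bounded time intervals. The fitness has a selection strength $r>0$ and a frequency dependence $s<r$. For $s=0$ and a finite-state signal with positive jump rates, the filter forgets its initial condition and the approximation is uniform in time. We show that neither property extends to any other value of $s$. For each $(r,s)$ with $s\neq0$ we construct such a signal, with a smooth, time-periodic, scalar observation function, for which the filter has a positive Lyapunov exponent and distinct solutions never merge, although the model is correctly specified. Observations sampled with step $\delta$ then determine the filter for a time of order $\log(1/\delta)$ and no longer, whichever method is used. The same limit holds for a fixed time-homogeneous scalar diffusion model with linear drift, in the worst case over smooth initial densities.

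## 1 Introduction

A Bayesian filter can be read as an evolving population, with prediction acting as mutation and the likelihood as fitness. Pathiraja and Wacker [PW24] develop this correspondence in continuous time and use it to bring frequency-dependent selection into filtering. In a scalar linear-Gaussian model with a biased drift, they show that a frequency-dependent fitness can minimise the mean squared error while reporting a covariance equal to that error. They leave open how such filters behave in non-linear models.

This paper shows that frequency dependence, however weak, can destroy the forgetting of the initial condition, on which the long-time theory of filtering rests. As a consequence we determine how far in time the piecewise linear approximation of [PW24] can be extended.

### 1.1 The non-local replicator-mutator filter

Let $X$ be a Markov process with generator $\mathcal L$, observed through

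$$dZ_t=Y_t\,dt+dB_t,\qquad Y_t=h_t(X_t). \tag{1.1}$$

Here $h$ is bounded and real-valued, and $B$ is a Brownian motion independent of $X$. Let $B^\delta$ be the piecewise linear interpolation of $B$ with step $\delta$, and put $\dot Z^\delta_t=Y_{i\delta}+\dot B_t^\delta$ on $[i\delta,(i+1)\delta)$. For $r>0$ and $s<r$, the Crow-Kimura equation of [PW24] is

$$\begin{aligned}\partial_t\rho^\delta_t(x)&=\mathcal L^*\rho^\delta_t(x)+\rho^\delta_t(x)\big(\mathbb E_{z\sim\rho_t^\delta}[f_t(x,z)]-\mathbb E_{\rho_t^\delta\otimes\rho_t^\delta}[f_t]\big),\\ f_t(x,z)&=-\tfrac r2\big(h_t(x)-\dot Z_t^\delta\big)^2+s\big(h_t(x)-\dot Z_t^\delta\big)\big(h_t(z)-\dot Z_t^\delta\big).\end{aligned}\tag{CK}$$

Write $a=r-s>0$ and $\hat h_t=\rho_t(h_t)$. Up to terms independent of $x$, the growth rate of trait $x$ is $ah\dot Z^\delta+sh\hat h-\frac r2h^2$. We therefore define the *replicator-mutator filter* by

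$$\rho_t(\varphi)=\frac{\mathbb E^\xi[\varphi(\xi_t)e^{\Psi_t}]}{\mathbb E^\xi[e^{\Psi_t}]},\qquad \Psi_t=\int_0^t h_u(\xi_u)\big(a\,dZ_u+s\hat h_u\,du\big)-\frac r2\int_0^th_u(\xi_u)^2du. \tag{1.2}$$

The process $\xi$ is an independent copy of the signal started from $\rho_0$, and $\mathbb E^\xi$ averages over $\xi$ only. With $Z^\delta$ in place of $Z$, this is the Feynman-Kac formula for (CK). Picard iteration in $\hat h$, using Lemma A.1, gives existence and uniqueness. In Itô form,

$$d\rho_t=\mathcal L^*\rho_t\,dt+a\rho_t(h_t-\hat h_t)(dZ_t-\hat h_tdt)+\frac{a^2-r}{2}\rho_t\Big[(h_t-\hat h_t)^2-\rho_t\big((h_t-\hat h_t)^2\big)\Big]dt. \tag{1.3}$$

The case $(r,s)=(1,0)$ is the Kushner-Stratonovich equation. For a finite chain with generator $Q$, the unnormalised masses $q_t(x)=\mathbb E^\xi[\mathbf 1_{\xi_t=x}e^{\Psi_t}]$ satisfy

$$d\log q_t(x)=\frac{(q_tQ)(x)}{q_t(x)}dt+h_t(x)\big(a\,dZ_t+s\hat h_tdt\big)-\frac r2h_t(x)^2dt. \tag{1.4}$$

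Two differences from [PW24] should be noted. Their unnormalised equation (3.7), on which the proof of their Theorem 3.1 is based, omits the term $sh\hat h$, although this term is present in (CK) and in their (3.6). Also, their Itô form has $-s/2$ in place of $(a^2-r)/2$, and the two agree only when $a=1$. Equation (1.3) reproduces their linear-Gaussian mean and covariance equations, and Lemma 3.1 below proves that it is the limit of (CK) in our settings.

### 1.2 Filter stability

For a finite chain with positive jump rates, the Bayes filter forgets its initial condition exponentially fast [AZ97, BCL04]. Cohen and Fausti [CF23] prove a pathwise contraction in the Hilbert projective metric. Forgetting is the basis of time-uniform error bounds for perturbed filters; see [CvH07] and, more recently, [DG26, GACM26]. It can fail for the Bayes filter when the observations are noiseless [Kai75] or the model is infinite-dimensional [RvH15]. Our examples have neither feature.

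For $s\ne0$, the linear-Gaussian case reduces to a Riccati equation and a linear equation for the mean [PW24, PW24b]. The latter is stable for the optimal parameters found in [PW24]. In evolutionary dynamics, deterministic selection-mutation equations are known to admit cycles [Aki79, Hof85], and frequency dependence can produce chaos [DI14]. Those examples choose the interactions freely. Here the interaction $sh(x)h(z)$ is symmetric, has rank one and has a prescribed sign. The same function $h$ also determines the noise, and the data must come from the model itself. We know of no earlier proof of chaos under these constraints.

### 1.3 Main contributions

**Theorem (informal statement of Theorems 2.6 and 3.2).** *Fix $r>0$ and $s<r$ with $s\neq0$.*

1. *There is a reversible finite-state signal with positive jump rates, and a smooth time-periodic $h$, such that any two distinct solutions of (1.3) stay a fixed distance apart in long-time average, almost surely. The Lyapunov exponent can be made arbitrarily large.*
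2. *In that model, every approximation built from observations sampled with step $\delta$ has expected integrated error at least $cT-C\log(1/\delta)$ on $[0,T]$.*
3. *The same lower bound holds for the signal $dX_t=X_tdt+dW_t$ and one smooth, bounded, time-independent $h$, with an initial density that depends on $T$ and $\delta$.*

The third model satisfies the regularity hypotheses of [PW24, Theorem 3.1]. The parameters may be arbitrarily close to the Bayesian values $(1,0)$. They may also be the pairs $(0.13,-1.18)$ and $(0.99,-0.0135)$ selected in the experiments of [PW24]. Together with the upper bounds proved below, this gives the following picture.

| Question | $s=0$ | $s\neq0$, worst case | Results |
|---|---|---|---|
| Forgetting (finite chain, positive rates, smooth periodic $h$) | exponential | fails for every pair of initial conditions | Lemma 2.1, Theorem 2.6 |
| Horizon on which (CK) converges (same setting) | infinite | of order $\log(1/\delta)$ | Lemma 3.1(a), Theorem 3.2(a) |
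| The same for diffusions with $h,\nabla h,\mathcal Lh$ bounded, uniformly in the initial density | any $o(\delta^{-1/3})$ | of order $\log(1/\delta)$ | Lemma 3.1(b), Theorem 3.2(b) |

Several tools are borrowed. Noise that prevents a strongly expanding map from lingering near its critical points is used in [LS12, BXY17]. The passage from expansion to repulsion of the two-point motion goes back to [BS88]. Freezing coefficients just before the final time comes from [FP10], and the use of Brownian bridges in lower bounds from [CC80].

### 1.4 Notation

- $\|\cdot\|$ is the total variation norm, equal to the $\ell^1$ norm on a finite set.
- $\operatorname{osc}u=\sup u-\inf u$, and $D(\rho,\rho')=\operatorname{osc}\log(\rho'/\rho)$ is the Hilbert distance.
- $\Delta_t=\rho'_t-\rho_t$ is the difference of two solutions, driven by the same observations unless stated otherwise.
- $\log^-v=\max(-\log v,0)$, and $\mathcal F_t$ is generated by $X$ and $B$ up to time $t$.
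- In Lemmas 2.2–2.4, their proofs and the appendix, $c,C>0$ depend only on $(r,s)$. Elsewhere they may depend on the model, but never on the time horizon or on $\delta$.

## 2 Frequency dependence and forgetting of the initial population

In this section the trait space $S$ is finite and $N=|S|$. We first record what the classical contraction argument gives. For $(r,s)=(1,0)$ the next lemma is contained in [CF23, Theorem 2.2]. All proofs are in Section 4.

**Lemma 2.1 (Weak feedback).** *Let $\gamma=2\min_{x\ne y}\sqrt{Q_{xy}Q_{yx}}\geq 0$. For strictly positive initial populations,*

$$D(\rho_t,\rho_t')\le D(\rho_0,\rho_0')\exp\Big(-\gamma t+|s|\int_0^t\|h_u\|_\infty^2du\Big).$$

Thus each model with positive jump rates tolerates a range of $s$ around zero. We will show that no non-zero $s$ is tolerated by all models. For the rest of this section, fix $s\ne0$.

### 2.1 An amplifying selection phase

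A *selection phase* is the system (1.1), (1.3) on $[0,1]$ with observation function $H$ and generator $A$. Its *energy* is $\mathcal E=\int_0^1\|H_t\|_\infty^2dt$. Every trait carries a sign $\chi(x)=\pm1$. We want a phase that magnifies small changes in $\rho(\chi)$.

The first ingredient is that the filter is biased even when its prior is correct.

**Lemma 2.2 (Bias).** *Let $S=\{0,1\}$ and $h(x)=x$, without mutation. Let the true trait be Bernoulli$(p)$ with $p=1/3$, and start $p_t=\rho_t(1)$ from $p$. Then $\mathbb E\,p_{t_0}\ne p$ for some $t_0\in(0,1]$.*

The second ingredient limits the contraction that can occur on rare events. We say that a phase *ends with a scan from level $k_0\geq 1$* if there are times $t_{k_0}<t_{k_0+1}<\cdots\uparrow1$ with the following property. On $[t_k,t_{k+1}]$, the $N$ functions $t\mapsto H_t(x)$ have disjoint supports, and each has squared integral $4^{-k}/N$.

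**Lemma 2.3 (No collapse).** *Suppose that a phase ends with a scan from level $k_0$, that $A\chi=-\kappa\chi$ with $\kappa\ge0$, and that $\max_x|A_{xx}|\le1/(4N)$. At any time up to $t_{k_0}$, start two solutions from $\rho\ne\rho'$ with $|\rho'(\chi)|<1$. Then, whatever the true trait,*

$$\Big\|\log^-\frac{|\Delta_1(\chi)|}{\|\rho'-\rho\|}\Big\|_{L^2}\le C\Big(\mathcal E+k_0+\log N+\log\frac1{1-|\rho'(\chi)|}\Big).$$

By Fatou's lemma, the same bound holds for derivatives with respect to the initial population.

We now build the phase. Let $K$ be a large integer. A trait consists of a class and a string $\omega$ of $K^8$ binary digits. There are two *carrier* classes, with signs $\pm1$. There are also *recorder* classes $j=-K^2,\dots,K^2$, with signs $(-1)^j$.

Let $\pi^\pm$ be the following law on the traits of sign $\pm$. Each recorder class $j$ of that sign has mass

$$\exp\big(-K^7+rK^2j^2-j^2/2\big),$$

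and the carrier class has the remaining mass. Given the class, the digits are independent. They are Bernoulli$(p)$ for carriers and Bernoulli$(p+\beta)$ for recorders. The small number $\beta\ne0$ depends only on $(r,s)$ and is fixed in Section 4.4. Put

$$\pi_m=\tfrac{1+m}2\pi^++\tfrac{1-m}2\pi^-,\qquad\text{so that }\pi_m(\chi)=m.$$

The phase has three stages.

1. **Recording.** For two time units, $H=Kj$ on recorder class $j$. On the carriers, $H=\chi$ during the first unit and $H=0$ during the second.
2. **Takeover.** For $i=1,\dots,K^8$ in turn, $H=\omega_i$ for the time $t_0$ of Lemma 2.2.
3. **Scan,** from level $k_0=K^9$.

During recording, the carriers determine $\hat h$, and the term $sh\hat h$ passes this information to the recorders with gain $K$. The recorders are too rare to feed back. During takeover, the bias of Lemma 2.2 makes them dominant, although the true trait is a carrier.

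When $A=0$, a time change shows that holding $H=H^0$ for a time $v$ has the same effect, in law, as using $\psi(t)H^0$ with $\psi\ge0$ and $\int\psi^2=v$. We use smooth bumps $\psi$ to fit the first two stages into $[0,1/2]$. For the scan we take $t_k=1-1/(2(k-k_0+1))$ and rescaled copies of one bump. Their amplitudes decay exponentially in $k$ and their widths polynomially. Hence $H$ is $C^\infty$ and vanishes to all orders at $0$ and $1$.

**Lemma 2.4 (Amplification).** *Run this phase with $A=0$ from $\pi_m$, where $|m|\le1/2$, and let the true trait have law $\pi_{m^*}$ for any $|m^*|\le1$. Let $\dot M=\partial_m\rho_1(\chi)$, with the observations held fixed. For all large $K$,*

$$\mathbb E\log\min(|\dot M|,K)\ge\log K-C.$$

### 2.2 The chaotic model

Define stochastic matrices by $\Pi(x,\cdot)=\pi^{\chi(x)}$ and $\Pi_0(x,\cdot)=\pi_0$. For large $\Lambda$, let

$$Q=\Lambda(\Pi-I)+(\log2)(\Pi_0-I).$$

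This generator has positive off-diagonal entries, is reversible for $\pi_0$, and satisfies $Q\chi=-(\log2)\chi$. Since $\Pi$ and $\Pi_0$ are projections with $\Pi\Pi_0=\Pi_0\Pi=\Pi_0$,

$$\rho e^Q=\pi_{\rho(\chi)/2}+\tfrac12e^{-\Lambda}\rho(I-\Pi). \tag{2.1}$$

Let $h$ have period $\ell=1+\Lambda^{-2}$, with $h_t=0$ on $[0,1]$ and $h_t=\Lambda H_{\Lambda^2(t-1)}$ on $[1,\ell]$. By Brownian scaling, each period consists of the map (2.1) followed by the selection phase with $A=\Lambda^{-2}Q$.

We also need the limit model $\Lambda=\infty$, with $\ell=2$. There nothing happens on $[0,1)$, the trait $x$ is redrawn from $\pi_{\chi(x)/2}$ at time $1$, and $[1,2]$ is the selection phase with $A=0$. In all cases put $M_n=\Delta_{n\ell}(\chi)$ and $\mathcal G_n=\mathcal F_{n\ell}$.

**Lemma 2.5 (Repulsion).** *Given $L\ge1$, there are $K,\Lambda_*,c,C$ such that the following holds for all $\Lambda\in[\Lambda_*,\infty]$. Let two solutions be driven by the same observations after time $\ell$, with $M_1\ne0$. Then*

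$$\sum_{i=1}^n\mathbb E\big[|M_i|\,\big|\,\mathcal G_1\big]\ge cn-C\log\frac4{|M_1|},\qquad \liminf_{n\to\infty}\frac1n\sum_{i=1}^n|M_i|\ge c\quad\text{a.s.} \tag{2.2}$$

*If $\Delta$ is instead a solution of the linearised equation with $M_1\ne0$, then $\liminf_n n^{-1}\log|M_n|\ge L$ almost surely.*

This leads to our first main result.

**Theorem 2.6 (Chaos).** *Let $r>0$, $s<r$, $s\ne0$ and $L\ge1$. There exist a finite set $S$, a reversible generator $Q$ with positive off-diagonal entries, a $C^\infty$ function $h$ with time period $\ell\le2$, a function $\chi:S\to\{\pm1\}$ and constants $c,C>0$ such that the following hold for every law of $X_0$.*

*(a) For any initial populations $\rho_0\ne\rho_0'$, almost surely,*

$$\liminf_{T\to\infty}\frac1T\int_0^T|\rho_t(\chi)-\rho'_t(\chi)|\,dt\ge c .$$

*(b) For any $\rho_0\ne\rho_0'$ and $T>0$,*

$$\mathbb E\int_0^T|\rho_t(\chi)-\rho'_t(\chi)|\,dt\ge cT-C\log\frac4{\|\rho_0-\rho_0'\|}.$$

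*(c) If $\rho_0$ is strictly positive, the derivative $v_t$ of $\rho_t$ with respect to $\rho_0$, in any non-zero direction tangent to the simplex, satisfies $\liminf_n n^{-1}\log\|v_{n\ell}\|\ge L$ almost surely.*

In this same model, every filter with $s=0$ forgets exponentially fast, by Lemma 2.1.

## 3 Piecewise linear observations over long horizons

We now ask how long the solution of (CK) stays close to its limit. Both start from the same $\rho_0$, and throughout $\delta\le1/2$ and $T\ge1$.

**Lemma 3.1 (Upper bounds).** *Let $r>0$ and $s<r$.*

*(a) Let $X$ be a finite chain with positive jump rates, let $h$ and $\partial_th$ be bounded, and let $\rho_0$ be strictly positive. Then, with $C$ depending also on $\rho_0$,*

$$\mathbb E\|\rho_t^\delta-\rho_t\|\le C\sqrt\delta\,\Big(1+\int_0^te^{(|s|\|h\|_\infty^2-\gamma)u}du\Big).$$

*(b) Let $dX_t=g(X_t)dt+\Sigma^{1/2}dW_t$ with $g$ Lipschitz. Let $h\in C^2$ be time-independent, with $h$, $\nabla h$ and $\mathcal Lh$ bounded. Then, uniformly in the initial law,*

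$$\sup_{t\le T}\mathbb E\|\rho_t^\delta-\rho_t\|\le CT\delta^{1/3}e^{|s|\|h\|_\infty^2T}.$$

For $s=0$ these bounds are uniform in time and linear in time, respectively. For general $s$ they give convergence up to a small multiple of $\log(1/\delta)$. The next theorem shows that no method improves on this order.

Call a real process $\hat m$ *$\delta$-sampled* if it is a measurable function of the whole path of $X$ and of $(B_{i\delta})_{i\ge0}$. This covers the solution of (CK). It also covers every function, causal or not, of the samples $(Z_{i\delta})_{i\ge0}$.

**Theorem 3.2 (Logarithmic horizon).** *Let $r>0$, $s<r$ and $s\ne0$.*

*(a) In the model constructed for Theorem 2.6, start the signal and the filter from the stationary law. Then every $\delta$-sampled $\hat m$ satisfies*

$$\mathbb E\int_0^T|\rho_t(\chi)-\hat m_t|\,dt\ge cT-C\log(1/\delta).$$

*(b) Let $dX_t=X_tdt+dW_t$ on $\mathbb R$. There are time-independent $h,F\in C_b^\infty(\mathbb R)$, with $\mathcal Lh$ bounded and $|F|\le1$, and constants $c,C>0$ with the following property. For all $T$ and $\delta$ there is a smooth, compactly supported initial density bounded by $1$, shared by the signal and the filter, for which every $\delta$-sampled $\hat m$ satisfies*

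$$\mathbb E\int_0^T|\rho_t(F)-\hat m_t|\,dt\ge cT-C\log(1/\delta).$$

In particular, a time-averaged error below $c/2$ requires a number of samples exponential in $T$.

## 4 Proofs

### 4.1 Proof of Lemma 2.1

Let $u=\log(q'/q)$, so that $D=\operatorname{osc}u$. By (1.4),

$$\dot u(x)=\sum_{y\ne x}Q_{yx}\frac{\rho(y)}{\rho(x)}\big(e^{u(y)-u(x)}-1\big)+sh(x)(\hat h'-\hat h). \tag{4.1}$$

Every term of the sum is non-positive at a maximiser $x$ of $u$, and non-negative at a minimiser $y$. Keep only the two terms that couple $x$ and $y$. By the inequality of arithmetic and geometric means, their contribution to $\dot D$ is at most

$$-4\sqrt{Q_{xy}Q_{yx}}\,\sinh(D/2)\le-\gamma D.$$

Lemma A.1 gives $|\hat h'-\hat h|\le\|h_t\|_\infty D/2$. Hence $\dot D\le(|s|\|h_t\|_\infty^2-\gamma)D$ almost everywhere. ∎

### 4.2 Proof of Lemma 2.2

Let $y$ be the true trait and $\phi(p)=p(1-p)$. Equation (1.3) reads

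$$dp_t=\phi(p_t)\Big[a(y-p_t)+\frac{a^2-r}2\phi'(p_t)\Big]dt+a\phi(p_t)\,dB_t .$$

At $t=0$ the derivative of $\mathbb Ep_t$ is $\frac12(a^2-r)\phi(p)\phi'(p)$. This settles the case $a^2\ne r$.

If $a^2=r$, then $a\ne1$, because $s=a^2-a\ne0$. Apply the generator $a\phi\,(y-p)\partial_p+\frac12a^2\phi^2\partial_p^2$ to the drift $a\phi\,(y-p)$. Using $\mathbb E(y-p)=0$ and $\mathbb E(y-p)^2=\phi(p)$, we find that the second derivative of $\mathbb Ep_t$ at zero is $a^2(1-a)\phi(p)^2\phi'(p)\ne0$. ∎

### 4.3 Proof of Lemma 2.3

Fix $k\ge k_0$, condition on $\mathcal F_{t_k}$, and put

$$\varepsilon=2^{-k},\qquad d=\|\Delta_{t_k}\|,\qquad\mu=1-|\rho'_{t_k}(\chi)|.$$

We claim that

$$\mathbb P\big(|\Delta_1(\chi)|\le\varepsilon^{3/2}d\;\big|\;\mathcal F_{t_k}\big)\le CN^{3/2}\varepsilon^{1/2}/\mu. \tag{4.2}$$

We may assume that $N\varepsilon$ is below a small constant, since (4.2) is otherwise trivial.

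**Step 1: freezing.** Let $\bar\rho_t=\rho_{t_k}e^{(t-t_k)A}$, and define $\bar\rho'_t$ and $\bar\Delta_t$ likewise. The energy of $[t_k,1]$ is $\frac43\varepsilon^2$, and $e^{tA}$ contracts $\ell^1$. Apply Duhamel's formula to (A.1) and the Itô isometry to each coordinate. For $t\in[t_k,1]$ this gives

$$\|\rho_t-\bar\rho_t\|_{L^2}+\|\rho'_t-\bar\rho'_t\|_{L^2}\le CN\varepsilon,\qquad\|\Delta_t-\bar\Delta_t\|_{L^2}\le CN\varepsilon d. \tag{4.3}$$

In the second estimate one first obtains the bound $CN\varepsilon\sup_t\|\Delta_t\|_{L^2}$. The smallness of $N\varepsilon$ then gives $\sup_t\|\Delta_t\|_{L^2}\le2d$.

Since $A\chi=-\kappa\chi$, the process $e^{\kappa t}\Delta_t(\chi)$ has drift $O(\|H_t\|_\infty^2\|\Delta_t\|)$. Its diffusion coefficient is $ae^{\kappa t}\sum_xH_t(x)\Gamma_x(\rho_t,\rho_t')$, where

$$\Gamma_x(\rho,\rho')=\Delta(x)\big(\chi(x)-\rho'(\chi)\big)-\rho(x)\Delta(\chi).$$

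Replacing $(\rho_t,\rho_t')$ by $(\bar\rho_t,\bar\rho_t')$ changes each $\Gamma_x$ by at most $CN\varepsilon d$ in $L^2$, by (4.3). Therefore

$$e^\kappa\Delta_1(\chi)=\mathcal N+\mathcal R,\qquad\|\mathcal R\|_{L^2}\le CN\varepsilon^2d,$$

where $\mathcal N$ is $e^{\kappa t_k}\Delta_{t_k}(\chi)$ plus the Wiener integral of the frozen coefficient. In particular, $\mathcal N$ is Gaussian.

**Step 2: non-degeneracy.** Choose $x$ with $|\Delta_{t_k}(x)|\ge d/N$. The assumption on $A$ gives $\|\bar\Delta_t-\Delta_{t_k}\|\le d/(2N)$. Also $|\bar\rho'_t(\chi)|\le1-\mu$ and $|\bar\Delta_t(\chi)|\le|\Delta_{t_k}(\chi)|$. Hence

$$|\Gamma_x(\bar\rho_t,\bar\rho_t')|\ge\frac{\mu d}{2N}-|\Delta_{t_k}(\chi)|.$$

If $|\Delta_{t_k}(\chi)|\ge\mu d/(4N)$, the mean of $\mathcal N$ is at least this large in modulus. Otherwise the bump of trait $x$ in $[t_k,t_{k+1}]$ gives $\mathcal N$ a standard deviation of at least $a\varepsilon\mu d/(4N^{3/2})$. In both cases $\|\mathcal N\|_{L^2}\ge c\varepsilon\mu dN^{-3/2}$.

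Every Gaussian variable satisfies $\mathbb P(|\mathcal N|\le v)\le Cv/\|\mathcal N\|_{L^2}$. Together with Markov's inequality for $\mathcal R$, this proves (4.2).

**Step 3: choice of level.** Let $P$ be the bracket on the right-hand side of the lemma, and let $u\ge1$. By Lemma A.2, outside an event of probability $3e^{-u}$ we have, for all $k$,

$$d\ge e^{-CPu}\|\rho'-\rho\|,\qquad \mu\ge e^{-CPu}.$$

Take $k=\lceil C'Pu\rceil$ in (4.2), with $C'$ large. This yields

$$\mathbb P\big(|\Delta_1(\chi)|\le e^{-C''Pu}\|\rho'-\rho\|\big)\le4e^{-u},$$

and the $L^2$ bound follows. ∎

### 4.4 Proof of Lemma 2.4

We use the original time scale for the first two stages. We have $D(\pi_m,\pi_{m'})\le3|m-m'|$ for $|m|,|m'|\le1/2$. So by Lemma 2.1, for any non-empty sets $U,V$ of traits,

$$\Big|\partial_m\log\frac{\rho_t(U)}{\rho_t(V)}\Big|\le\begin{cases}e^{CK^6}&\text{during recording},\\ e^{CK^8}&\text{throughout}.\end{cases} \tag{4.4}$$

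**Step 1: recording.** Put $\nu=\operatorname{artanh}m$ and $\theta_t=aZ_t+s\int_0^t\hat h_udu$. By (1.4), at time $t\le2$ the initial masses have been multiplied by

$$e^{\pm\theta_{t\wedge1}-r(t\wedge1)/2}\quad\text{(carriers)},\qquad e^{Kj\theta_t-rK^2j^2t/2}\quad\text{(recorder class }j).$$

Work on the event that the true trait is a carrier and $\sup_{t\le2}|B_t|\le\sqrt K$. Its complement has probability at most $Ce^{-K/4}$.

As long as $|\theta|\le K$, the share $w$ of the recorders is at most $e^{-K^7+CK^6}$. Then $|\hat h|\le2$, and hence $|\theta|\le C\sqrt K$. By continuity these bounds hold on all of $[0,2]$. The class $j=0$ also shows that $w\ge e^{-2K^7}$ at time $2$.

By (4.4), $\hat h_t$ equals $\mathbf 1_{t\le1}\tanh(\nu+\theta_t)$ up to an error that is at most $e^{-K^7/2}$, together with its $m$-derivative. Gronwall's lemma then shows that $\theta$ and $\partial_m\theta$ are within $Ce^{-K^7/2}$ of $\theta^0$ and $\partial_m\theta^0$, where

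$$\theta_t^0=aZ_t+s\int_0^{t\wedge1}\tanh(\nu+\theta_u^0)\,du .$$

At time $2$, recorder class $j$ has mass proportional to $(1+(-1)^jm)e^{-(j-K\theta_2)^2/2}$. Define

$$G(z)=\frac12\log\frac{\sum_{j\in2\mathbb Z}e^{-(j-z)^2/2}}{\sum_{j\in2\mathbb Z+1}e^{-(j-z)^2/2}} .$$

Since $|K\theta_2|\le K^2/2$, the truncation to $|j|\le K^2$ changes $G$ and $G'$ at this point by $O(e^{-cK^4})$. The mean sign among the recorders is therefore

$$\tanh\big(\nu+G(K\theta_2^0)\big), \tag{4.5}$$

with an error $O(e^{-K})$ in both its value and its $m$-derivative.

**Step 2: takeover.** At the start of round $i$, the digit $\omega_i$ has not yet been used. Within the carriers, and within the recorders, it is independent of the other coordinates and has its initial law. Its overall frequency thus solves the two-point equation of Lemma 2.2, started from $\bar p=p+\beta w$.

Let $\zeta_i(\bar p)$ be the change in the log-odds of $\omega_i=1$ over the round. By (1.4) and Gronwall's lemma, $|\zeta_i'|\le C$ near $p$, for every observation path.

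The round multiplies the mass of each carrier class by $1+p(e^{\zeta_i}-1)$, and that of each recorder class by $1+(p+\beta)(e^{\zeta_i}-1)$. The mean sign within each of the two groups is unchanged. The log-odds $\lambda=\log(w/(1-w))$ is updated by

$$\lambda\mapsto\lambda+\log\big(1+\beta\,g(\zeta_i(p+\beta w))\big),\qquad g(\zeta)=\frac{e^\zeta-1}{1+p(e^\zeta-1)} .$$

Both $g$ and $g'$ are bounded. This map therefore has increment $\beta g(\zeta_i(p))+O(\beta^2)$ and derivative $1+O(\beta^2)$.

Given that the true trait is a carrier, the variables $g(\zeta_i(p))$ are independent copies of $(p_{t_0}-p)/(p(1-p))$. By Lemma 2.2 their mean $\bar g$ is non-zero. Fix $\beta$ with $\beta\bar g>0$, so small that both $O(\beta^2)$ terms are at most $\beta\bar g/8$ in modulus.

By Hoeffding's inequality, outside an event of probability $e^{-cK^8}$, the stage increases $\lambda$ by at least $\beta\bar gK^8/2$. It multiplies $|\partial_m\lambda|$ by at most $e^{\beta\bar gK^8/8}$. Initially $\lambda\ge-2K^7$ and $|\partial_m\lambda|\le e^{CK^6}$. At the end, therefore, both $1-w$ and $|\partial_mw|$ are at most $e^{-cK^8}$.

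The two group means have $m$-derivatives at most $e^{CK^6}$, by (4.4). So (4.5) now describes the mean sign of the whole population, with the same accuracy.

**Step 3: scan.** Apply (4.3) to difference quotients, with $A=0$, and use (4.4). Since $\log N\le CK^8$, the scan changes $\partial_m\rho(\chi)$ by at most $CN2^{-K^9}e^{CK^8}\le e^{-2K}$ in $L^2$.

Now differentiate (4.5), noting that $\nu$ and $G$ are bounded. Outside an event of probability $Ce^{-K/4}$,

$$|\dot M|\ge c\,\big|1+K\alpha\,G'(K\theta_2^0)\big|-Ce^{-K}, \tag{4.6}$$

where

$$\alpha=\partial_\nu\theta_2^0=\exp\Big(s\int_0^1\operatorname{sech}^2(\nu+\theta_u^0)\,du\Big)-1 .$$

**Step 4: the critical points.** In this step we condition only on the true trait being a carrier. Because $s\ne0$,

$$|\alpha|\ge c\exp\big(-2a\sup_{t\le1}|B_t|\big).$$

All negative moments of $|\alpha|$ are thus bounded independently of $K$.

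The function $G$ is analytic and satisfies $G(z+1)=-G(z)$. It is not constant, since $\sum_j(-1)^je^{-j^2/2}>0$ by Poisson summation. Hence $G'$ is analytic, $2$-periodic and non-constant.

Given $\mathcal F_1$, the number $\alpha$ is fixed and $K\theta_2^0$ is Gaussian with variance $a^2K^2$. Its density modulo $2$ is therefore bounded by $C$. Lemma A.3 gives an absolute constant $\varsigma>0$ such that, for all $v>0$,

$$\mathbb P\big(|1+K\alpha G'(K\theta_2^0)|\le Kv\big)\le C\,\mathbb E(v/|\alpha|)^{\varsigma}\le Cv^\varsigma .$$

**Step 5: conclusion.** Let $V=\log^-(|\dot M|/K)$. By (4.6) and Step 4,

$$\mathbb P(V>u)\le Ce^{-\varsigma u}+Ce^{-K/4}\qquad(0\le u\le K).$$

Lemma 2.3 gives $\|V\|_{L^2}\le CK^9$. Hence

$$\mathbb EV\le\int_0^K\mathbb P(V>u)\,du+\|V\|_{L^2}\,\mathbb P(V>K)^{1/2}\le C .$$

Since $\log\min(|\dot M|,K)=\log K-V$, the lemma follows. ∎

### 4.5 Proof of Lemma 2.5

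Fix $K$ so large that the bound in Lemma 2.4 is at least $L+2+\log2$. Put

$$\eta_{n+1}=\log\min\big(|M_{n+1}/M_n|,\,K/2\big),\qquad R_n=\|\Delta_{n\ell}\|/|M_n|\ge1 .$$

**Step 1: bounds valid in every state.** For large $\Lambda$, the generator $A$ satisfies the hypotheses of Lemma 2.3. At the start of the selection phase that follows time $n\ell$, we have $|\rho'(\chi)|\le1/2$ and $\|\Delta\|\ge|M_n|/2$. Lemmas 2.3 and A.2 show that $M_{n+1}\ne0$ almost surely, and that

$$\mathbb E[\eta_{n+1}^2\mid\mathcal G_n]\le C_1^2,\qquad\mathbb E[\log R_{n+1}\mid\mathcal G_n]\le C_1. \tag{4.7}$$

The constant $C_1$ depends on $K$ but not on $\Lambda$. Set $C_2=L+1+C_1$ and $R_*=e^{C_1C_2}$. By Markov's inequality,

$$C_2\,\mathbb P(R_{n+1}>R_*\mid\mathcal G_n)\le1. \tag{4.8}$$

**Step 2: expansion near the diagonal.** We claim that there are $\Lambda_*$ and $d_*>0$ such that $\mathbb E[\eta_{n+1}\mid\mathcal G_n]\ge L+1$ whenever $\Lambda\ge\Lambda_*$, $R_n\le R_*$ and $|M_n|\le d_*$.

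Suppose not. Then there is a sequence of models and states $(\rho,\rho',x)$ at time $n\ell$ that violate the inequality, with $\Lambda\to\infty$, $M_n\to0$ and $R_n\le R_*$. Along a subsequence, $x$ is constant and $\rho(\chi)\to2m$ for some $|m|\le1/2$.

By (2.1), at the start of the next selection phase both populations tend to $\pi_m$, and $\Delta/M_n\to\frac12\partial_m\pi_m$. The law of the true trait tends to $\pi_{\chi(x)/2}$. Moreover $A\to0$, so the probability of a jump during the phase tends to zero.

Couple these phases through the same Brownian motion, with true traits that agree with the limiting one with probability tending to one. By the mean value theorem, $\Delta/M_n$ solves a linear stochastic differential equation with bounded coefficients. These converge in probability to the coefficients of the linearised equation along the solution started from $\pi_m$.

Hence $M_{n+1}/M_n\to\dot M/2$ in probability. By (4.7), the variables $\eta_{n+1}$ are uniformly integrable. Their means therefore converge, and by Lemma 2.4 the limit is at least $L+2$. This contradiction proves the claim.

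**Step 3: summation.** Steps 1 and 2 give

$$\mathbb E[\eta_{n+1}\mid\mathcal G_n]\ge L+1-C_2\mathbf 1_{R_n>R_*}-C_2\mathbf 1_{|M_n|>d_*}. \tag{4.9}$$

On the other hand,

$$\sum_{i=1}^n\eta_{i+1}\le\log\frac{|M_{n+1}|}{|M_1|}\le\log\frac2{|M_1|}.$$

Taking expectations and using (4.8), we obtain

$$C_2\sum_{i=1}^n\mathbb P(|M_i|>d_*\mid\mathcal G_1)\ge Ln-C_2-\log\frac2{|M_1|}.$$

This proves the first part of (2.2).

For the second part, apply the strong law for martingale differences with bounded variances to $\eta_{i+1}$ and to $\mathbf 1_{R_i>R_*}$. It shows that the set $\{i:|M_i|>d_*\}$ has lower density at least $L/C_2$ almost surely.

For the linearised equation, (4.7) follows by Fatou's lemma. Step 2 applies with no condition on $|M_n|$, so (4.9) holds without its last term. The strong law then gives $\liminf_n n^{-1}\log|M_n|\ge L$. ∎

### 4.6 Proof of Theorem 2.6

Fix a finite $\Lambda\ge\max(\Lambda_*,1)$. The matrix $e^Q$ is invertible, so Lemma 2.3 gives $M_1\ne0$ almost surely and

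$$\mathbb E\log(4/|M_1|)\le C\log(4/\|\Delta_0\|).$$

On $[n\ell,n\ell+1]$ we have $h=0$, and hence $|\Delta_t(\chi)|\ge|M_n|/2$. Parts (a) and (b) now follow from (2.2). For (c), Lemma 2.3 likewise gives $v_\ell(\chi)\ne0$, and the last assertion of Lemma 2.5 applies. ∎

### 4.7 Proof of Lemma 3.1

Write $\mathsf b=B-B^\delta$ and $Y^\delta_t=Y_{\delta\lfloor t/\delta\rfloor}$.

**Part (a).** Let $u=\log(q^\delta/q)+ah_t\mathsf b_t$ and $D=\operatorname{osc}u$. By (1.4) and integration by parts, $u$ is absolutely continuous and satisfies (4.1) with two changes. Each exponent is altered by at most $C|\mathsf b_t|$, and there is an extra term bounded by $C|\mathsf b_t|+C|Y_t-Y_t^\delta|$.

Repeat Section 4.1, using $D-C|\mathsf b_t|$ in the two retained terms when this quantity is positive. We obtain

$$\dot D\le(|s|\|h\|_\infty^2-\gamma)D+C\,\frac{e^{C|\mathsf b_t|}-1}{\min_x\rho_t(x)}+C|Y_t-Y_t^\delta| .$$

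Since the jump rates are positive, the drift of $\rho_t(x)^{-2}$ is at most $-c\rho_t(x)^{-3}+C\rho_t(x)^{-2}$. Thus $\sup_t\mathbb E\rho_t(x)^{-2}<\infty$. By the Cauchy-Schwarz inequality, the last two terms above have mean $O(\sqrt\delta)$, uniformly in $t$. Gronwall's lemma and the bound $\|\rho_t^\delta-\rho_t\|\le D/2+C|\mathsf b_t|$ complete the proof.

**Part (b).** Let $\mathsf P_t$ be the law of the path $\xi$ reweighted by $e^{\Psi_t}$. Integration by parts shows that $\Psi_t^\delta-\Psi_t$ is the sum of

$$J=a\int_0^t\mathsf b_u\,dh(\xi_u)-ah(\xi_t)\mathsf b_t$$

and a term bounded, uniformly in $\xi$, by

$$C\int_0^t|Y_u-Y_u^\delta|\,du+|s|\|h\|_\infty^2\int_0^t\|\rho^\delta_u-\rho_u\|\,du .$$

The first integral has mean at most $CT\sqrt\delta$. By Lemma A.1 and Gronwall's lemma, it suffices to show that tilting by $e^J$ moves $\mathsf P_t$ by at most $CT\delta^{1/3}$ in mean.

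Let $\mathsf b^*=\sup_{[0,T]}|\mathsf b|$. The process $h(\xi_u)$ has bounded drift and diffusion coefficients, so $\mathbb E^\xi e^{2|J|/\mathsf b^*}\le e^{CT}$. Jensen's inequality gives

$$\mathbb E\log\mathbb E^\xi e^{2\Psi_t}\le CT,\qquad \mathbb E\log\mathbb E^\xi e^{\Psi_t}\ge-CT.$$

By the Cauchy-Schwarz inequality, the non-negative variable $\Theta=\log\mathsf P_t(e^{|J|/\mathsf b^*})$ therefore has mean at most $CT$.

On $\{\mathsf b^*\le\delta^{1/3}\}$, Jensen's inequality gives $\mathsf P_t(e^{|J|})\le\exp(\delta^{1/3}\Theta)$. By Lemma A.1, the tilt then moves $\mathsf P_t$ by at most

$$\min\big(2,\,2(e^{\delta^{1/3}\Theta}-1)\big)\le4\delta^{1/3}\Theta.$$

Finally, a union bound over the bridges gives $\mathbb P(\mathsf b^*>\delta^{1/3})\le CT\delta^{-1}e^{-2\delta^{-1/3}}\le CT\delta^{1/3}$. ∎

### 4.8 Proof of Theorem 3.2

Subdividing the grid enlarges the class of sampled processes. After adjusting $C$, we may therefore assume that $\delta$ is small.

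**Step 1: two paths with the same samples.** Given a grid interval $I$, let $B'$ be $B$ with its bridge $\mathsf b$ on $I$ replaced by $-\mathsf b$. Then $(X,B')$ has the same law as $(X,B)$ and the same sampled data. Let $\rho'$ be the corresponding filter. For every bounded $\varphi$ and every $\delta$-sampled $\hat m$,

$$\mathbb E\int_0^T|\rho_t(\varphi)-\hat m_t|\,dt\ge\frac12\,\mathbb E\int_0^T|\rho_t(\varphi)-\rho'_t(\varphi)|\,dt. \tag{4.10}$$

After $I$, the two filters are driven by the same observations.

**Step 2: the filters differ at the end of $I$.** Consider the model of Section 2.2 for a fixed $\Lambda\in[\Lambda_*,\infty]$, started from $\pi_0$. During the first bump, $h_t=\psi(t)H^0$ with $H^0$ non-constant. Let $I$ contain a time $t_*$ in the interior of this bump, to be chosen below.

By (1.4), the vector $\log q$ has noise term $a\psi H^0dB$ on $I$, and its drift is locally Lipschitz in $\log q$. Choose a ball that contains the path of $\log q$ over the first period with probability at least $0.95$. It does not depend on $I$, and it serves equally for $q'$.

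Suppose both paths stay in this ball up to the end of $I$, and let $\mathsf b^*=\sup_I|\mathsf b|$. Integration by parts and Gronwall's lemma give $|\log q-\log q'|\le C(\psi(t_*)+\delta)\mathsf b^*$ on $I$. At the end of $I$, where $\mathsf b$ vanishes, we therefore have

$$\log q-\log q'=-2a\dot\psi(t_*)H^0\int_I\mathsf b_t\,dt+O\big(\delta(\psi(t_*)+\delta)\mathsf b^*\big).$$

The implied constant does not depend on $t_*$ or $\delta$.

By Brownian scaling, there is $c_0>0$ such that $|\int_I\mathsf b|\ge c_0\delta\,\mathsf b^*\ge c_0^2\delta^{3/2}$ with probability at least $0.6$. Since $\log\psi\to-\infty$ at the start of the bump, we can fix $t_*$ with $\dot\psi(t_*)/\psi(t_*)$ as large as we like. For small $\delta$, the first term then dominates the error.

So with probability at least $1/2$, at the end of $I$,

$$\|\rho-\rho'\|\ge c\delta^{3/2},\qquad 1-|\rho'(\chi)|\ge c.$$

Conditionally on this event, Lemma 2.3 bounds the mean of $\log(4/|M_1|)$ by $C\log(1/\delta)$. Then (2.2) gives

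$$\sum_{i=1}^n\mathbb E|M_i|\ge cn-C\log(1/\delta). \tag{4.11}$$

For finite $\Lambda$ we have $|\Delta_t(\chi)|\ge|M_i|/2$ on $[i\ell,i\ell+1]$. Together with (4.10) and (4.11), this proves (a).

**Step 3: the diffusion model.** Take $\Lambda=\infty$. A word $\mathbf x=(x_1,\dots,x_n)$ over $S$ lists the traits held during the first $n$ selection phases. Fix a smooth non-zero bump $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$, and extend $H$ by zero outside $[0,1]$. On $[0,2n+2]$ define

$$h^{\mathbf x}(t)=\sum_{i=1}^nH_{t-2i+1}(x_i),\qquad F^{\mathbf x}(t)=\sum_{i=1}^n\chi(x_i)\,\varphi(t-2i).$$

Concatenate these pairs of functions along $[1,\infty)$, so that every finite word occurs infinitely often, and extend by zero. This gives $\mathsf h,\mathsf F\in C_b^\infty(\mathbb R)$.

Set $h(x)=\mathsf h(\log x)$ and $F(x)=\mathsf F(\log x)$ for $x\ge1$, and let both vanish elsewhere. Then $h,F\in C_b^\infty$, and $\mathcal Lh=xh'+\frac12h''$ is bounded. These functions do not depend on $T$ or $\delta$.

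Given $T$, take $n\ge T$ and a large number $U$. For each word of length $n$, choose an occurrence that starts at a point $u_{\mathbf x}\ge U$. Draw $\mathbf x$ from its law in the model $\Lambda=\infty$. Let $X_0$ be $e^{u_{\mathbf x}}$ plus an independent variable with a fixed smooth, compactly supported density bounded by $1$. The density of $X_0$ then has the required properties.

Since $X_t=e^t(X_0+\int_0^te^{-u}dW_u)$, we have $\log X_t-u_{\mathbf x}-t\to0$ as $U\to\infty$, uniformly on $[0,T]$, almost surely. Hence $h(X_t)\to h^{\mathbf x}(t)$ and $F(X_t)\to F^{\mathbf x}(t)$ uniformly. The same holds for the copy $\xi$ in (1.2).

**Step 4: passage to the limit.** Let $\hat h^\infty$ be the estimate in the model $\Lambda=\infty$. First evaluate (1.2) for the diffusion with $\hat h^\infty$ inserted in the exponent. As $U\to\infty$, the weights converge in probability and have bounded second moments. The resulting averages of $h$ and $F$ therefore converge in probability, and boundedly, to those of the limit model.

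By Lemma A.1, restoring the diffusion's own estimate $\hat h$ changes these averages by at most $C\int_0^t|\hat h_u-\hat h_u^\infty|\,du$. Gronwall's lemma gives convergence of $\hat h_t$, and then of $\rho_t(F)$, in $L^1(\mathbb P\otimes dt)$. The same is true for $\rho'$.

It follows that $\rho'_t(F)-\rho_t(F)$ converges to $\sum_iM_i\,\varphi(t-2i)$. By (4.11), for $U$ sufficiently large,

$$\mathbb E\int_0^T|\rho_t(F)-\rho'_t(F)|\,dt\ge cT-C\log(1/\delta),$$

with constants independent of $T$ and $\delta$. Now (4.10) proves (b). ∎

## 5 Conclusion

Among the replicator-mutator filters of [PW24], those with $s=0$ are the only ones that forget their initial condition for every finite signal with positive jump rates and every smooth periodic observation function. They are also the only ones whose piecewise linear approximation is uniform in time throughout that class. For every other $s$, the worst-case horizon has order exactly $\log(1/\delta)$, and no method based on the same samples does better.

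These are worst-case statements. The trait space is very large, and we have not optimised the constants. The chaotic example uses a time-periodic $h$. In the diffusion example, the signal is not ergodic and the initial density depends on $T$ and $\delta$. Whether chaos occurs for every $s\ne0$ with an ergodic diffusion and a time-independent $h$ remains open.

## A Technical lemmata

**Lemma A.1 (Tilting).** *Let $P$ and $P'\propto e^uP$ be probability measures. Then $\|P'-P\|\le\frac12\operatorname{osc}u$ and $\|P'-P\|\le2P(|e^u-1|)$.*

*Proof.* For bounded $u$, the $\tau$-derivative of $P^\tau\propto e^{\tau u}P$ has norm $P^\tau(|u-P^\tau(u)|)\le\frac12\operatorname{osc}u$. Integrate over $\tau\in[0,1]$. For the second bound, compare both measures with $e^uP$. ∎

In a selection phase we have $|Y_t|\le\|H_t\|_\infty$. So (1.3) takes the form

$$d\rho_t=\rho_tA\,dt+b_t(\rho_t)\,dt+\sigma_t(\rho_t)\,dB_t. \tag{A.1}$$

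Coordinatewise, $|b_t(\rho)|\le C\|H_t\|_\infty^2\rho$ and $|\sigma_t(\rho)|\le C\|H_t\|_\infty\rho$. On the simplex, $b_t$ and $\sigma_t$ are Lipschitz in $\ell^1$ with constants $C\|H_t\|_\infty^2$ and $C\|H_t\|_\infty$. None of these constants depends on $N$.

**Lemma A.2 (Growth and decay).** *Suppose $\max_x|A_{xx}|\le1$. Let $V_t$ be either $\|\Delta_t\|$ or the mass $\rho_t(U)$ of a set of traits, with $V_0>0$. Then, for $u\ge1$,*

$$\mathbb P\Big(\inf_{t\le1}V_t\le e^{-C(1+\mathcal E)u}V_0\Big)\le e^{-u}.$$

*Moreover, $\mathbb E\|\Delta_1\|^2/\|\Delta_0\|^2$ is bounded in terms of $r,s,N$ and $\mathcal E$. Both statements hold from any starting time in $[0,1]$.*

*Proof.* For $\|\Delta_t\|$, apply Tanaka's formula to each coordinate and discard the local times, which are non-decreasing. For $\rho_t(U)$, use (A.1) directly. In both cases Itô's formula gives, as long as $V>0$,

$$d\log V_t\ge-C(1+\|H_t\|_\infty^2)\,dt+g_t\,dB_t,\qquad|g_t|\le C\|H_t\|_\infty .$$

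Thus $V$ does not reach zero. The exponential martingale inequality gives $\int_0^tg\,dB\ge-\frac12\int_0^tg^2-u$ for all $t$, outside an event of probability $e^{-u}$. This proves the first claim. The second follows from Itô's formula and Gronwall's lemma in the Euclidean norm. ∎

**Lemma A.3 (Sublevel sets).** *If $\Phi$ is real-analytic, $2$-periodic and non-constant, there are $C_\Phi,\varsigma>0$ such that*

$$\operatorname{Leb}\{z\in[0,2]:|\Phi(z)-y|\le v\}\le C_\Phi v^\varsigma\qquad\text{for all }y\in\mathbb R,\ v>0 .$$

*Proof.* Cover $[0,2]$ by finitely many intervals, on each of which some derivative $\Phi^{(k)}$ with $k\ge1$ is bounded away from zero. On such an interval, van der Corput's sublevel estimate bounds the measure by a constant times $v^{1/k}$, uniformly in $y$. ∎
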